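# The Sharp Exponent for Covering an ε-Subdifferential by Sparse Combinations of Finitely Many Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** For finitely many real-valued convex functions on $\mathbb R^n$, the ε-subdifferential of any convex combination is known to be covered by approximate subdifferentials of combinations of $n+1$ of them. We determine the worst-case exponent of the number of pieces needed to cover it within distance $\delta$, when each combination may use $k\ge n+1$ functions. For every fixed family and every positive subdifferential parameter, $\delta^{-\kappa}$ pieces suffice, up to a constant and a power of $\log(1/\delta)$ that depend on the data, where
$$\kappa=\max\{2n+1-k,\ \min\{n/3,(n-1)/2\}\}.$$
Examples show that this exponent cannot be lowered for any $n$ and $k$.

**Keywords** ε-Subdifferential · Maximum function · Sparse multipliers · Macbeath regions · Lower bounds

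**Mathematics Subject Classification** 49J52 · 52A27 · 52A41

## 1 Introduction

Subdifferentials of suprema of convex functions are usually described as unions, over sets of indices or multipliers, of simpler sets built from the data (see, e.g., [7, 9, 12, 17]). Let $f_1,\dots,f_m:\mathbb R^n\to\mathbb R$ be convex, let $f:=\max_tf_t$, and put $g_\lambda:=\sum_t\lambda_tf_t$ for $\lambda$ in the unit simplex $\Delta_m$. A basic result of this kind ([8], [9, Corollary 15]) is
$$\partial_\varepsilon f(x)=\bigcup_{\lambda\in\Delta_m}\partial_{\varepsilon+g_\lambda(x)-f(x)}g_\lambda(x).\tag{1}$$

Correa, Hantoute and López [9] extended (1) to infinite families and showed that, in $\mathbb R^n$, multipliers with $n+1$ nonzero entries are enough. Write $\Delta_m^k$ for the set of multipliers with at most $k$ nonzero entries and, for fixed $x\in\mathbb R^n$ and $\varepsilon\in\mathbb R$, let
$$S_\lambda:=\partial_{\varepsilon+g_\lambda(x)}g_\lambda(x).$$
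Their reduction rests on the inclusion ([9, Lemma 13])
$$S_\alpha\subset\bigcup_{\lambda\in\Delta_m^{n+1}}S_\lambda\qquad\text{for all }\alpha\in\Delta_m.\tag{2}$$

Inclusion (2) replaces one set by a continuum of sets. Our aim is to find how far this union can be reduced, and how much is gained by allowing larger supports. With $B$ the Euclidean unit ball, define
$$N_k(\delta):=\inf\Big\{\#\Lambda:\ \Lambda\subset\Delta_m^k,\ \ S_\alpha\subset\bigcup_{\lambda\in\Lambda}(S_\lambda+\delta B)\Big\}.$$
Applying (2) to a net of $S_\alpha$ gives $N_k(\delta)=O(\delta^{-n})$ for $k\ge n+1$. We prove that the optimal exponent is
$$\kappa(n,k):=\max\Big\{2n+1-k,\ \min\Big\{\frac n3,\frac{n-1}2\Big\}\Big\}.\tag{3}$$
More precisely, $N_k(\delta)\le\delta^{-\kappa(n,k)-o(1)}$ as $\delta\downarrow0$ for all fixed data with $\varepsilon+g_\alpha(x)>0$, and for each $n$ and $k\ge n+1$ some such data attain this exponent.

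Thus, at the support size $n+1$ used in [9], the bound given by a net is optimal. For $n\ge3$, each additional function lowers the exponent by one until it reaches $n/3$, near $k=5n/3+1$. No larger support bound lowers it further.

We know of no earlier study of $N_k(\delta)$, but two classical problems are close to it. The first is approximation by polytopes, whose exponent is $(n-1)/2$ ([6, 10]); this is larger than $n/3$ when $n\ge4$. The second is approximation of zonoids by zonotopes ([5, 15, 19]), where a single multiplier is used and its support grows as $\delta\downarrow0$.

Several of our tools are borrowed. Coverings by Macbeath regions come from [4, 11, 14], and their pairing with polar bodies through the Mahler volume comes from [1, 2]. The use of extra functions to gain extra directions is in the spirit of the quantitative Steinitz theorem [3]. The main example adapts Whitney's construction of functions with many critical values ([20]; see also [21]).

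Section 2 collects notation and three geometric lemmas. Section 3 constructs the examples. Section 4 produces sparse multipliers on a single Macbeath region, and Section 5 adds up the regions to obtain the main result, Theorem 8.

## 2 Preliminaries

For a convex function $g:\mathbb R^n\to\mathbb R$ and $\eta\in\mathbb R$, the set $\partial_\eta g(x)$ consists of all $p$ such that $g(y)\ge g(x)+\langle p,y-x\rangle-\eta$ for every $y$. The Fenchel conjugate of $g$ is $g^*$. Replacing $f_t$ by $f_t(x+\cdot)+\varepsilon$ does not change the sets $S_\lambda$, so we may take $x=0$ and $\varepsilon=0$. By the exact formula for the conjugate of a sum of real-valued convex functions ([18, Theorem 16.4]), we then have
$$S_\lambda=\{p:(p,0)\in\operatorname{epi}g_\lambda^*\},\qquad \operatorname{epi}g_\lambda^*=\sum_t\lambda_t\operatorname{epi}f_t^*.\tag{4}$$

The letters $c$ and $C$ denote positive constants that may change from line to line and never depend on $\delta$. We use two standard facts.

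* John's theorem [13]: for every convex body $Z\subset\mathbb R^d$ there are a point $z$ and a centered ellipsoid $\mathcal E$ with $z+\mathcal E\subset Z\subset z+d\mathcal E$.
* Chernoff's bound [16, Theorem 4.4]: a sum $X$ of independent indicator variables satisfies $\mathbb P(X\ge R)\le2^{-R}$ whenever $R\ge6\,\mathbb EX$.

The *Macbeath region* of a closed convex set $F\subset\mathbb R^d$ at $z\in F$, translated to the origin, is
$$M_F(z):=(F-z)\cap(z-F).$$

**Lemma 1** *Let $z\in F$.*

*(i) If $w\in z+aM_F(z)$ and $0\le a<1$, then $(1-a)M_F(z)\subset M_F(w)\subset(1+a)M_F(z)$.*

*(ii) If $z=\sum_t\lambda_t\xi_t$ with $\lambda\in\Delta_m$ and $\xi_t\in F$, then $\sum_t\lambda_ts_t(\xi_t-z)\in M_F(z)$ for all $s\in[0,1]^m$.*

*Proof* By convexity, $M_F((1-b)\xi+b\xi')\supset(1-b)M_F(\xi)$ for $\xi,\xi'\in F$ and $b\in[0,1]$. Writing $w=z+av$ with $v\in M_F(z)$, we apply this to $w=(1-a)z+a(z+v)$ and to $z=(w+a(z-v))/(1+a)$, and obtain (i). The vector in (ii) lies in $F-z$, and replacing $s$ by $1-s$ changes its sign. □

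**Lemma 2** *Let $F\subset\mathbb R^d$ be closed and convex and contain no line. Let $w_i$ be finitely many interior points of $F$, put $M_i:=M_F(w_i)$, and suppose that no point lies in more than $T$ of the sets $w_i+M_i/8$.*

*(i) If every $M_i$ contains a given symmetric convex body $D$, then $\sum_i1/\operatorname{vol}M_i\le C_dT/\operatorname{vol}D$.*

*(ii) If $w_i+M_i\subset RB$ and $\operatorname{dist}(w_i,\operatorname{bd}F)\le\sigma$ for all $i$, then $\sum_i\operatorname{vol}M_i\le C_dTR^{d-1}\sigma$.*

*Proof* (i) The polar $Z_i:=(F-w_i)^\circ$ is a convex body contained in $D^\circ$. Choose $y_i+\mathcal E_i\subset Z_i\subset y_i+d\mathcal E_i$ by John's theorem. Since $0\in Z_i$, we have $Z_i\subset2d\mathcal E_i$, and therefore $\mathcal E_i^\circ\subset2dM_i$. Hence $Z_i':=y_i+\mathcal E_i/2$ has volume at least $c_d/\operatorname{vol}M_i$. John's theorem also gives $\operatorname{vol}D^\circ\le C_d/\operatorname{vol}D$. It thus suffices to show that a point $y$ lies in at most $C_dT$ of the sets $Z_i'$.

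Suppose that $y\in Z_i'$, and consider the cap
$$F_y:=\{\xi\in F:\langle y,\xi\rangle\ge\sup\nolimits_F\langle y,\cdot\rangle-2\}.$$
Since $y\in Z_i$, this cap contains $w_i+M_i$. For $\xi\in F_y$ and $u\in\mathcal E_i/2$, we have $\langle y+u,\xi-w_i\rangle\le1$ and $\langle y,\xi-w_i\rangle\ge-2$. Hence
$$F_y-w_i\subset6\mathcal E_i^\circ\subset12dM_i.$$
So $w_i+M_i/8$ occupies at least a fixed fraction of the volume of $F_y$. As $F_y$ does not depend on $i$, the claim follows.

(ii) The distance to $\operatorname{bd}F$ is concave and nonnegative on $F$, so it is at most $2\sigma$ on $w_i+M_i$. These sets therefore lie in the inner boundary layer of width $2\sigma$ of $F\cap RB$. The volume of this layer is at most $2\sigma$ times the surface area of $RB$. □

**Lemma 3** *Let $W\subset\mathbb R^n$ be a symmetric convex body, let $Z=\sum_{i=1}^N[-b_i,b_i]$, and put $r:=\operatorname{vol}(W+Z)/\operatorname{vol}W$. For each integer $0\le j\le n$, there is a sum $Z'$ of at most $j$ of these segments such that*
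$$\operatorname{vol}(W+Z')\ge c_{n,N}\,r^{j/n}\operatorname{vol}W.$$

*Proof* By John's theorem we may take $W=B$. Select the vectors successively, each at maximal distance from the span of the preceding ones. Let $\rho_1\ge\dots\ge\rho_n\ge0$ be these distances, completed by zeros if necessary. In a corresponding Gram–Schmidt basis, the $l$th coordinate of every $b_i$ is at most $\rho_l$ in absolute value. Hence $r\le C\prod_{l\le n}(1+\rho_l)$. The first $j$ selected vectors give volume at least $c\prod_{l\le j}(1+\rho_l)\ge c\,r^{j/n}$. □

## 3 Lower Bounds

We begin with a polyhedral family that accounts for the first term in (3).

**Proposition 4** *There are $2n+1$ polyhedral convex functions $f_t:\mathbb R^n\to\mathbb R$ such that, for the uniform multiplier $\alpha$, we have $g_\alpha(0)>0$ and*
$$N_k(\delta)\ge c\,\delta^{-(2n+1-k)}\qquad(n+1\le k\le2n+1,\ \ 0<\delta<1).$$
*Moreover, $N_k(\delta)=+\infty$ when $k\le n$ and $\delta<1$.*

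*Proof* Let $v_1,\dots,v_{n+1}$ be the vertices of a regular simplex with center $0$ and inradius $4$. Define
$$f_t(y):=1+\langle v_t,y\rangle\quad(t\le n+1),\qquad f_{n+1+i}(y):=|y_i|-1\quad(i\le n).$$
If $\sum_{t\le n+1}\lambda_t<1/2$, then $S_\lambda$ is empty. Otherwise,
$$S_\lambda=\sum_{t\le n+1}\lambda_tv_t+\prod_{i\le n}[-\lambda_{n+1+i},\lambda_{n+1+i}].$$
In particular, $S_\alpha$ is an $n$-dimensional cube in $B/2$, and $g_\alpha(0)=1/(2n+1)$.

If one of $\lambda_1,\dots,\lambda_{n+1}$ vanishes, then every point of $S_\lambda$ has norm at least $2-1/2$, and $S_\lambda+\delta B$ misses $S_\alpha$. For any other $\lambda\in\Delta_m^k$, the set $S_\lambda$ is empty or is a box of dimension at most $k-n-1$. Then $\operatorname{vol}(S_\lambda+\delta B)\le C\delta^{2n+1-k}$, and both conclusions follow. □

The next example shows the cost of omitting a single function, however large $k$ is.

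**Theorem 5** *Let $n\ge2$, $k\ge n+1$ and $m:=k+1$. There are Lipschitz convex functions $f_1,\dots,f_m$ on $\mathbb R^n$ with $f_t(0)=1$ such that, for the uniform multiplier $\alpha$,*
$$N_k(\delta)\ge\delta^{-\min\{n/3,(n-1)/2\}+o(1)}\qquad(\delta\downarrow0).$$

*Proof* Let $V:=\{\nu\in\mathbb R^m:\sum_t\nu_t=0\}$, with unit ball $B_V$. If $Y$ is uniformly distributed in $B_V$ and $\nu\in V$ is a unit vector, then $\langle Y,\nu\rangle$ has density at most $C$. Put $q:=\max\{n-3,0\}$ and, for each integer $N\ge2$,
$$\beta:=2^N,\qquad \ell:=\beta^{-N-1},\qquad \tau:=\ell^{q/n},\qquad \mathcal D:=\{0,\dots,\beta/2-1\}^{n-1}.$$
Constants in this proof do not depend on $N$.

*Step 1: A Whitney-type map.* There is a map $\phi:\mathcal D\to B_V$ such that, for all unit vectors $\nu\in V$ and all $s\in\mathbb R$,
$$\#\{b\in\mathcal D:|\langle\phi(b),\nu\rangle-s|\le4\beta^{-2}\}\le CN\beta^q.\tag{5}$$
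Indeed, choose the values of $\phi$ independently and uniformly. For fixed $(\nu,s)$, the expected count with $6$ in place of $4$ is at most $C\beta^q$. Chernoff's bound, applied on a $\beta^{-2}$-net of the pairs $(\nu,s)$ with $|s|\le2$, gives (5), because this net has $2^{O(N)}$ elements.

For $b_1,\dots,b_N\in\mathcal D$, define
$$a:=\beta^{-1}e_1+\sum_{i=1}^N\beta^{-i-1}b_i\in\mathbb R^{n-1},\qquad \Psi(a):=\sum_{i=1}^N\beta^{-2i-2}\phi(b_i)\in V.$$
Let $A_N$ be the set of these points $a$, and write $\ell_a:=\ell$ for $a\in A_N$. Then $\#A_N=\ell^{-(n-1)}2^{-2(n-1)N}$.

Any two distinct points of $A:=\bigcup_NA_N$ satisfy
$$|a-a'|\ge\tfrac12\max\{\ell_a,\ell_{a'}\},\qquad|\Psi(a)-\Psi(a')|\le12|a-a'|^2.\tag{6}$$
To check this, suppose first that both lie in $A_N$ and that their digits first differ at place $i$. Then $|a-a'|\ge\beta^{-i-1}/2$ and $|\Psi(a)-\Psi(a')|\le3\beta^{-2i-2}$. If instead $a\in A_N$ and $a'\in A_{N'}$ with $N<N'$, their first coordinates differ by at least $2^{-N}/4$, while $|\Psi(a)|$ and $|\Psi(a')|$ are at most $2^{1-4N}$.

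Next, for every unit vector $\nu\in V$,
$$\#\{a\in A_N:|\langle\Psi(a),\nu\rangle|\le2\ell^2\}\le\beta^{n-1}(CN\beta^q)^{N-1}\le N^{CN}\ell^{-q}.\tag{7}$$
Indeed, for such a point $a$ and each $i<N$, the sum of the first $i$ terms of $\langle\Psi(a),\nu\rangle$ is at most $4\beta^{-2i-4}$ in absolute value. By (5), this leaves at most $CN\beta^q$ choices for $b_i$ once the earlier digits are fixed.

*Step 2: A random perturbation.* There are $n\times m$ matrices $Y_a$, $a\in A_N$, with rows in $B_V$, such that each unit vector $\nu\in V$ satisfies
$$\big|Y_a\nu+\ell^{-2}\langle\Psi(a),\nu\rangle e_n\big|\le\tau/2\tag{8}$$
for at most $N^{CN}$ points $a\in A_N$.

Choose all rows independently and uniformly, and fix $\nu$. Inequality (8), with $\tau$ in place of $\tau/2$, can hold only for the points counted in (7). For each of these it has probability at most $C\tau^n=C\ell^q$. The expected count is therefore at most $N^{CN}$. We conclude by applying Chernoff's bound on a $c\tau\ell^2$-net of the unit sphere of $V$, which has $2^{O(N^2)}$ elements.

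*Step 3: The functions.* Write the $t$th column of $Y_a$ as $(y'_{ta},y''_{ta})\in\mathbb R^{n-1}\times\mathbb R$, and put
$$u_{ta}:=a+\frac{\ell_a}{8n}y'_{ta},\qquad h_{ta}:=\Psi_t(a)+\ell_a^2y''_{ta},\qquad p_{ta}:=\big(u_{ta},\ h_{ta}-2\langle a,u_{ta}\rangle+|a|^2\big).$$
Define
$$f_t(y):=\max\Big\{1-2y_n,\ \sup_{a\in A}\big(\langle p_{ta},y\rangle-h_{ta}\big)\Big\}.$$
These functions are convex and Lipschitz, and $f_t(0)=1$. The set $\operatorname{epi}f_t^*$ is the closed convex hull of the upward vertical rays from $(0,-2,-1)$ and from the points $(p_{ta},h_{ta})$. Averaging the latter points over $t$ and using (4), we obtain
$$p_a:=(a,-|a|^2)\in S_\alpha\qquad\text{for all }a\in A.$$

On $\mathbb R^{n-1}\times\mathbb R\times\mathbb R$, consider the affine function
$$G_a(u,w,h):=h-w-2\langle a,u\rangle+|a|^2.$$
It vanishes at $(p_a,0)$ and at $(p_{ta},h_{ta})$. We claim that
$$\ell_a|u-u_{ta}|+|h-h_{ta}|\le C\,G_a(u,w,h)\qquad\text{on }\operatorname{epi}f_t^*.\tag{9}$$
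For $a'\ne a$, (6) gives
$$G_a(p_{ta'},h_{ta'})=|a'-a|^2+2\langle a'-a,u_{ta'}-a'\rangle\ge\tfrac12|a'-a|^2.$$
By (6) again, the left side of (9) at this point is at most $23|a'-a|^2$. At $(0,-2,-1)$ we have $G_a\ge1$, and the left side is bounded. For $C\ge1$, inequality (9) is preserved by increasing $h$, by convex combinations and by limits. This proves the claim.

*Step 4: Counting.* Let $\lambda\in\Delta_m^k$ and $a\in A_N$, and suppose that some $p\in S_\lambda$ satisfies $|p-p_a|\le\delta$. Then $G_a(p,0)\le C\delta$. Decomposing $(p,0)$ by (4) and averaging (9) with the weights $\lambda_t$, we obtain
$$\big|\ell^2Y_a\lambda+\langle\Psi(a),\lambda\rangle e_n\big|\le C\delta.$$
The left side is unchanged if $\lambda$ is replaced by $\lambda-\alpha\in V$. Since $\lambda$ has a zero entry, $|\lambda-\alpha|\ge1/m$. Thus, for $\delta=\delta_N:=c\tau\ell^2$ with $c$ small, (8) holds with $\nu=(\lambda-\alpha)/|\lambda-\alpha|$.

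It follows that each set $S_\lambda+\delta_NB$ contains at most $N^{CN}$ of the points $p_a$, $a\in A_N$. Hence
$$N_k(\delta_N)\ge N^{-CN}\ell^{-(n-1)}\ge N^{-CN}\delta_N^{-(n-1)/(2+q/n)}.$$
The exponent $(n-1)/(2+q/n)$ equals $n/3$ for $n\ge3$ and $1/2$ for $n=2$. Finally, $\log(1/\delta_N)$ is of order $N^2$ and $\delta_N/\delta_{N+1}=2^{O(N)}$. The conclusion follows because $N_k$ is nonincreasing in $\delta$. □

## 4 Local Setting

In view of (4), we now work with convex sets in $\mathbb R^{n+1}$. Let $\pi$ be the projection onto $\mathbb R^n$, and let $\mathbf e$ be the upward vertical unit vector.

Fix nonempty compact convex sets $Q_1,\dots,Q_m\subset\mathbb R^{n+1}$, a multiplier $\alpha$ with positive entries, and $k=n+1+j$ with $0\le j\le n$. Constants may depend on these data. For $0<\delta\le1/3$, put $L:=\log(1/\delta)$ and
$$Q_\lambda:=\sum_t\lambda_tQ_t,\qquad E_\lambda:=Q_\lambda+\delta B+\mathbb R_+\mathbf e,\qquad U:=\bigcup_{\lambda\in\Delta_m}E_\lambda.$$
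We also write $E_t:=Q_t+\delta B+\mathbb R_+\mathbf e$. The set $U$ is closed and convex and contains no line. For $z\in Q_\alpha$, the sets $M_U(z)$ contain $\delta B$ and are uniformly bounded.

We define a random multiplier $\boldsymbol\lambda\in\Delta_m^k$ as follows. Choose its support uniformly among the nonempty sets of at most $k$ indices. Give these indices independent weights whose logarithms are uniform on $[\log(\delta/2),\log2]$, and normalize.

The next result gives two ways of covering the part of a set that lies in a small Macbeath region. One uses multipliers made for that region, and the other uses random multipliers shared by all regions.

**Proposition 6** *There is a constant $\eta\in\,]0,1/2[$ and, for each $\delta$, a set $\mathcal M\subset\Delta_m$ with $\#\mathcal M\le CL^m$, with the following property. Let $K\subset Q_\alpha$ be a compact convex subset of a horizontal hyperplane, let $z\in K$, and put*
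$$M:=M_U(z),\qquad P:=K\cap(z+\eta M),\qquad\sigma:=\operatorname{dist}(z,\operatorname{bd}U).$$
*Then there are $\hat\mu\in\mathcal M$, $\hat z\in E_{\hat\mu}$ and $r\ge1$ such that, with $\hat M:=M_{E_{\hat\mu}}(\hat z)$ and $R:=\operatorname{vol}M/\operatorname{vol}\hat M$:*

*(a) $\hat z+\hat M/8\subset z+M/2$, the set $\hat M$ contains $c\delta B$ and $\pm\sigma\mathbf e/2$, and $r\le CR$;*

*(b) $P$ is covered by at most $Cr^{1-j/n}$ sets $E_\lambda$ with $\lambda\in\Delta_m^k$;*

*(c) every $w\in P$ satisfies $\mathbb P(w\in E_{\boldsymbol\lambda}+C\delta B)\ge cL^{-m}r^{j/n}/R$.*

*The constants do not depend on $K$ or $z$.*

*Proof* Let $z-v$ be the lowest point of $U$ on the vertical line through $z$. Then $M\cap\mathbb R\mathbf e=[-v,v]$ and $|v|\ge\sigma$. Since $z$ is interior to $U$, a supporting hyperplane at $z-v$ gives an affine function $H$ with
$$H\ge0\ \text{ on }U,\qquad H(z-v)=0,\qquad H(z)=1.$$
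In particular, $H$ increases upward and $|H-1|\le1$ on $z+M$.

Let $\|\cdot\|$ be the norm on $\mathbb R^n$ with unit ball $\pi M$. Lifting $\pi\xi-\pi z$ to a point of $\|\pi\xi-\pi z\|M$ and correcting by a multiple of $v$, we see that
$$H(\xi)=1\quad\Longrightarrow\quad\xi\in z+2\|\pi\xi-\pi z\|M.\tag{10}$$
Moving a point upward enlarges its Macbeath region in $U$. Therefore (10) and Lemma 1(i) give
$$\xi\in U,\quad H(\xi)\le1,\quad\|\pi\xi-\pi z\|\le\tfrac14\quad\Longrightarrow\quad M_U(\xi)\subset2M.\tag{11}$$
We set $A:=10^4m$, $\eta:=A^{-m-1}$ and $\beta:=2^{-m-4}$.

*Step 1: A well-conditioned combination.* The point $\beta z+(1-\beta)(z-v)$ belongs to $\operatorname{co}(\bigcup_tQ_t)+(1-\beta)\delta B+\mathbb R_+\mathbf e$. Lowering it if necessary, we obtain a convex combination
$$\bar\xi=\sum_t\mu_t\xi_t,\qquad\xi_t\in Q_t+(1-\beta)\delta B,\qquad\pi\bar\xi=\pi z,\qquad H(\bar\xi)\le\beta.$$
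We keep the points $\xi_t$ fixed and modify $\mu$. Write $J:=\operatorname{supp}\mu$, $p_t:=\pi\xi_t$ and $\bar p:=\pi\bar\xi$. At stage $i=1,2,\dots$, put $\tau:=A^{i-m-1}$ and test whether
$$\Big\|\sum_{t\in J}\mu_ts_t(p_t-\bar p)\Big\|\ge\tau\,(\max s-\min s)\qquad\text{for all }s\in\mathbb R^J.\tag{12}$$
If (12) fails for some $s$, normalize so that $\min s=0$ and $\max s=1$. Replacing $s$ by $1-s$ if needed, assume that $\sum_t\mu_ts_t\ge1/2$. Now replace $\mu$ by the normalization of $(\mu_ts_t)_t$. The support becomes smaller, $\bar p$ moves by at most $2\tau$, and $H(\bar\xi)$ at most doubles.

Condition (12) holds for singletons, so the process stops at a stage $i\le m$. From now on $\tau$, $\mu$, $J$, $\bar\xi$ and $\bar p$ have their final values. Then (12) holds, and
$$\eta\le\tau/A,\qquad\tau\le1/A,\qquad\|\bar p-\pi z\|\le4\tau/A,\qquad H(\bar\xi)\le1/16.\tag{13}$$
By (12), the space $\mathcal L:=\operatorname{span}\{p_t-\bar p:t\in J\}$ has dimension $\#J-1$, and every $y\in\mathcal L$ can be written as
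$$y=\sum_{t\in J}\mu_ts_t(p_t-\bar p),\qquad0\le s_t\le\|y\|/\tau.\tag{14}$$

*Step 2: Rounding.* We have $\mu_t\ge c\delta$ for $t\in J$. This is clear if $\#J=1$. Otherwise, apply (12) to the indicator of $t$ and use $\|\cdot\|\le|\cdot|/\delta$.

Round each positive $\mu_t$ up to an integer power of $1+1/A$, and normalize. The resulting multiplier $\hat\mu$ belongs to a set $\mathcal M$ of at most $CL^m$ elements that does not depend on $K$ or $z$.

By Lemma 1(ii), (11) and (13), the point $\hat\xi:=\sum_t\hat\mu_t\xi_t$ satisfies $\|\pi\hat\xi-\pi z\|\le3/A$ and $H(\hat\xi)\le1/8$. Let $\hat z$ be the point above $\hat\xi$ with $H(\hat z)=1$. By (10) and (11), $\hat z\in z+M/8$ and $\hat M\subset2M$. Moreover, $\hat M$ contains $\beta\delta B$ and $\pm v/2$. This proves the inclusions in (a).

Put $W:=\pi\hat M$. The vertical fibers of $M$ over $\pi M/2$ have length at least $|v|$, and those of $\hat M$ have length at most $4|v|$. Hence
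$$\operatorname{vol}(\pi M)/\operatorname{vol}W\le CR.\tag{15}$$

*Step 3: The additional functions.* Take a simplex of maximal volume in $P$, relative to the affine hull of $P$, with vertices $w_i$ and centroid $o$. By maximality, the points of $P$ have barycentric coordinates in $[-1,1]$.

Write $w_i=\sum_t\alpha_tq_{ti}$ with $q_{ti}\in Q_t$. Let $o_t$ be the average of the $q_{ti}$ over $i$, and put
$$u_{ti}:=\frac{q_{ti}-o_t}{n+1},\qquad Z:=\sum_{t,i}[-\pi u_{ti},\pi u_{ti}].$$
Then $o_t\pm u_{ti}\in Q_t$ and $\pi P\subset\pi o+(n+1)Z$. Lemma 1 gives $\alpha_t(q_{ti}-w_i)\in M_U(w_i)\subset2M$. Therefore $o_t\in z+CM$ and $Z\subset C\pi M$.

Set $r:=\operatorname{vol}(W+Z)/\operatorname{vol}W$. By (15), $r\le CR$, which completes (a).

Lemma 3 selects at most $j$ of the vectors $u_{ti}$. Call them $u_1,u_2,\dots$, let $y_1,y_2,\dots$ be the corresponding points $o_t$, with repetitions allowed, and put $y_0:=\hat z$. There is a constant $\gamma_0>0$ such that
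$$\gamma_0\sum_{l\ge0}\big(1+H(y_l)+\|\pi y_l-\bar p\|\big)\le\eta.\tag{16}$$
By the choice of the $u_l$, the symmetric convex set $X:=\gamma_0\big(\hat M+\sum_{l\ge1}[-u_l,u_l]\big)$ satisfies
$$\operatorname{vol}(\pi X)\ge c\,r^{j/n}\operatorname{vol}W.\tag{17}$$

*Step 4: Positioning.* We show that, for every $w\in P$, there are $\lambda\in\Delta_m^k$ and $\xi$ such that
$$\xi+X\subset E_\lambda,\qquad\pi\xi=\pi w,\qquad H(\xi)\le1/8.\tag{18}$$

Put $y:=\pi w-\bar p-\gamma_0\sum_{l\ge0}(\pi y_l-\bar p)$ and $\gamma:=48\tau/A$. By (13) and (16), $\|y\|\le6\tau/A$. Let $\zeta$ be the point with $\pi\zeta=\bar p+y/\gamma$ and $H(\zeta)=1$. Then $\|\pi\zeta-\pi z\|\le1/4$, so $\zeta\in U$ by (10).

Write $\zeta=\sum_t\nu_t\zeta_t$ with $\nu\in\Delta_m$ and $\zeta_t\in E_t$. The vectors $b_t:=\nu_t(\pi\zeta_t-\bar p)$ add up to $y/\gamma$, and $\|b_t\|\le3$ by Lemma 1(ii) and (11). Consider the linear program
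$$\text{minimize }\sum_ta_t\quad\text{subject to}\quad a\ge0,\quad y-\gamma\sum_ta_tb_t\in\mathcal L.$$
The vector $(1,\dots,1)$ is feasible. An optimal vertex $a$ therefore satisfies $\sum_ta_t\le m$, and it has at most $\operatorname{codim}\mathcal L=n+1-\#J$ nonzero entries.

The remainder $y-\gamma\sum_ta_tb_t$ has norm at most $150m\tau/A$. Represent it as in (14), with $0\le s_t\le150m/A$, and define
$$\xi:=\bar\xi+\sum_{t\in J}\mu_ts_t(\xi_t-\bar\xi)+\gamma\sum_ta_t\nu_t(\zeta_t-\bar\xi)+\gamma_0\sum_{l\ge0}(y_l-\bar\xi).$$
Then $\pi\xi=\pi w$. The coefficients in the three sums are nonnegative and total at most $150m/A+\gamma m+\eta<1$. So $\xi$ is a convex combination of $\bar\xi\in E_\mu$, of $\hat z\in E_{\hat\mu}$, and of points of the sets $E_t$.

Let $\lambda$ be the same combination of $\mu$, $\hat\mu$ and the corresponding vertices of $\Delta_m$. Its support has at most
$$\#J+(n+1-\#J)+j=k$$
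elements. Each $y_l$ has weight $\gamma_0$, so $\xi+X\subset E_\lambda$. Finally, since $H\ge0$ on $U$,
$$H(\xi)\le(1+150m/A)/16+\gamma m+\eta\le1/8.$$
This proves (18).

*Step 5: Proof of (b).* Because $X$ is symmetric and $H\ge0$ on $\xi+X$, we have $H\le1/4$ on $\xi+X$. On the other hand, $H\ge1-\eta>1/2$ on $P$. Hence every $w'\in P$ with $\pi w'\in\pi w+\pi X$ lies above a point of $\xi+X$, and so belongs to $E_\lambda$.

Take a maximal set of points $w\in P$ for which the sets $\pi w+\pi X/2$ are disjoint. The corresponding sets $E_\lambda$ cover $P$. By (17), their number is at most
$$C\operatorname{vol}(W+Z)/\operatorname{vol}(\pi X)\le Cr^{1-j/n}.$$

*Step 6: Proof of (c).* Fix $w\in P$, and take $\lambda$ and $\xi$ from (18). Let $I:=\operatorname{supp}\lambda$, and write $\xi=\sum_{t\in I}\lambda_t\omega_t$ with $\omega_t\in E_t$. For $s\in[-1/3,1/3]^I$, let $\lambda^s$ be the normalization of $(\lambda_t(1+s_t))_t$, and put
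$$\xi^s:=\sum_t\lambda_t^s\omega_t,\qquad\Phi(s):=\sum_t\lambda_ts_t\,\pi(\omega_t-\xi).$$
Since $\lambda/2\le\lambda^s\le2\lambda$, the set $\xi^s+X/2$ lies in $E_{\lambda^s}$, and $H\le1/2$ on it. Also, $\pi\xi^s-\pi w=\Phi(s)/\sum_t\lambda_t(1+s_t)$. As in Step 5, it follows that
$$\Phi(s)\in\pi X/3\quad\Longrightarrow\quad w\in E_{\lambda^s}.\tag{19}$$

By Lemma 1(ii) and (11), both $\pi X$ and the image of the cube under $\Phi$ lie in $2\pi M$. This last set is covered by $C\operatorname{vol}(\pi M)/\operatorname{vol}(\pi X)$ translates of $\pi X/6$. By (15) and (17), the preimage in $[-1/6,1/6]^I$ of one of these translates has measure at least $c\,r^{j/n}/R$. Subtracting one of its points, we obtain a subset of $[-1/3,1/3]^I$ of the same measure on which the hypothesis of (19) holds.

With probability at least $cL^{-m}r^{j/n}/R$, the random multiplier has support $I$ and unnormalized weights $\max\{\lambda_t,\delta\}(1+s_t)$ with $s$ in this subset. In that case $|\boldsymbol\lambda-\lambda^s|\le C\delta$. Since the sets $Q_t$ are bounded, (19) gives $w\in E_{\boldsymbol\lambda}+C\delta B$. □

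## 5 The Number of Sparse Multipliers

We first combine the local coverings, keeping the notation of Section 4.

**Proposition 7** *For every $\delta\le1/3$ and every compact convex $K\subset Q_\alpha$ lying in a horizontal hyperplane, there is $\Lambda\subset\Delta_m^k$ such that*
$$\#\Lambda\le CL^C\delta^{-\kappa(n,k)},\qquad K\subset\bigcup_{\lambda\in\Lambda}(Q_\lambda+\mathbb R_+\mathbf e+C_0\delta B).$$
*The constants $C$ and $C_0$ do not depend on $K$ or $\delta$.*

*Proof* *Step 1: The regions.* Choose a maximal set of points $z_i\in K$ such that the sets $z_i+(\eta/4)M_i$ are disjoint, where $M_i:=M_U(z_i)$. This set is finite because $M_i\supset\delta B$.

For $w\in K$, the set $w+(\eta/4)M_U(w)$ meets some $z_i+(\eta/4)M_i$. Lemma 1(i) then gives $M_U(w)\subset2M_i$, and so $w\in z_i+\eta M_i$. Thus the sets $P_i:=K\cap(z_i+\eta M_i)$ cover $K$.

The sets $z_i+M_i/2$ have bounded overlap. Indeed, if $y\in z_i+M_i/2$, then $M_i/2\subset M_U(y)\subset3M_i/2$. The corresponding disjoint sets $z_i+(\eta/4)M_i$ lie in $y+2M_U(y)$, and each has volume at least $c\operatorname{vol}M_U(y)$.

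*Step 2: A global volume estimate.* Apply Proposition 6 at each $z_i$, obtaining $\hat\mu_i$, $\hat z_i$, $\hat M_i$, $r_i$ and $R_i$. Group the indices according to $\hat\mu_i$ and the dyadic interval $[\sigma,2\sigma[$ that contains $\operatorname{dist}(z_i,\operatorname{bd}U)$. There are at most $CL^{m+1}$ groups.

Within a group, we apply Lemma 2(ii) to $U$ and, using Proposition 6(a), Lemma 2(i) to $E_{\hat\mu}$ with $D=\operatorname{co}(c\delta B\cup\{\pm\sigma\mathbf e/2\})$. This gives
$$\sum_i\operatorname{vol}M_i\le C\sigma,\qquad\sum_i\frac1{\operatorname{vol}\hat M_i}\le\frac C{\sigma\delta^n}.$$
By the Cauchy–Schwarz inequality and summation over the groups,
$$\sum_iR_i^{1/2}\le CL^{m+1}\delta^{-n/2}.\tag{20}$$

*Step 3: Combining the two coverings.* If $j=0$, then Proposition 6(a),(b) and (20) give a covering with at most $C\sum_iR_i\le CL^C\delta^{-n}$ multipliers, as required.

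Let $j\ge1$, and put
$$\theta:=\max\{1-j/n,\ 1/3\}<1,\qquad T:=\delta^{-n\theta}.$$
Suppose first that $R_i\le Tr_i^{1-\theta}$. By Proposition 6(c), each point of $P_i$ lies in $E_{\boldsymbol\lambda}+C\delta B$ with probability at least $cL^{-m}/T$. The union of these sets $P_i$ contains a $\delta$-net of itself with $O(\delta^{-n})$ points. With positive probability, $CTL^{m+1}$ independent samples of $\boldsymbol\lambda$ cover this net, and hence the whole union, within distance $C\delta$.

For the remaining indices, $r_i<(R_i/T)^{1/(1-\theta)}$, and we use Proposition 6(b). Since $\theta\ge1/3$, we have $2\theta/(1-\theta)\ge1$. By (20), the number of multipliers needed is at most
$$C\sum_i(R_i/T)^{\frac\theta{1-\theta}}\le C\Big(\sum_i(R_i/T)^{1/2}\Big)^{\frac{2\theta}{1-\theta}}\le CL^C(\delta^{-n}/T)^{\frac\theta{1-\theta}}=CL^CT.$$
This gives the exponent $n\theta=\max\{2n+1-k,n/3\}$, which equals $\kappa(n,k)$ unless $n\le2$ and $j=n$.

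*Step 4: The remaining case.* If $j=n$, Proposition 6(b) covers each $P_i$ with a bounded number of multipliers, so it suffices to count the points $z_i$. Let $U_0$ be the section of $U$ by the horizontal hyperplane containing $K$. The sets $z_i+M_{U_0}(z_i)/8$ have bounded overlap, and each $z_i$ is at distance at least $\delta$ from the relative boundary of $U_0$.

Consider the points for which this distance lies in $[\sigma,2\sigma[$. Lemma 2 in dimension $n$, with $D=\sigma B$, and the Cauchy–Schwarz inequality bound their number by $C(\sigma\cdot\sigma^{-n})^{1/2}$. Summing over dyadic $\sigma$ gives at most $CL\,\delta^{-(n-1)/2}$ points. □

We can now state the main result.

**Theorem 8** *Let $n\ge1$ and $k\ge n+1$, and let $\kappa(n,k)$ be given by (3).*

*(i) Let $f_1,\dots,f_m:\mathbb R^n\to\mathbb R$ be convex, and let $x\in\mathbb R^n$, $\alpha\in\Delta_m$ and $\varepsilon\in\mathbb R$ satisfy $\varepsilon+g_\alpha(x)>0$. There is a constant $C$, depending on these data, such that for all sufficiently small $\delta>0$,*
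$$N_k(\delta)\le C\,\delta^{-\kappa(n,k)}\log^C(1/\delta).$$

*(ii) There are data as in (i), with Lipschitz functions $f_t$, for which*
$$\lim_{\delta\downarrow0}\frac{\log N_k(\delta)}{\log(1/\delta)}=\kappa(n,k).$$

*Proof* (i) We may assume that $x=0$, $\varepsilon=0$ and, after discarding functions, that all $\alpha_t$ are positive. We may also assume that $k\le2n+1$, since $\kappa(n,k)$ is constant from that value on.

Each $f_t^*$ is bounded below and has compact sublevel sets. By (4), for $h_0$ large enough, the compact convex sets $Q_t:=\{(p,h)\in\operatorname{epi}f_t^*:h\le h_0\}$ satisfy
$$\{(p,h)\in\operatorname{epi}g_\alpha^*:h\le0\}\subset Q_\alpha.$$
Apply Proposition 7 to
$$K:=S'\times\{-C_0\delta\},\qquad S':=\{p:g_\alpha^*(p)\le-C_0\delta\}.$$
Points within distance $C_0\delta$ of $K$ have nonpositive last coordinate. Hence (4) gives $S'\subset\bigcup_{\lambda\in\Lambda}(S_\lambda+C_0\delta B)$.

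Take $p_0\in\partial g_\alpha(0)$, so that $g_\alpha^*(p_0)=-g_\alpha(0)<0$, and put $b:=C_0\delta/g_\alpha(0)$. For small $\delta$, convexity gives $(1-b)S_\alpha+bp_0\subset S'$. Since $S_\alpha$ is bounded, it follows that $S_\alpha\subset S'+C\delta B$. Rescaling $\delta$ proves (i).

(ii) If $\kappa(n,k)=0$, any Lipschitz data as in (i) will do. Otherwise, use Proposition 4 when the maximum in (3) is attained by its first term, and Theorem 5 when it is not. Together with (i), these lower bounds give the limit. □

In the example of Theorem 5, the sets $S_\lambda$ are exactly the terms of formula (1) at $x=0$ with $\varepsilon=1$. Thus, for $n\ge2$, no bound on the support allows every term of (1) to be covered by finitely many sparse terms.

We close with an example in which the number of functions grows as $\delta\downarrow0$. It shows that, when $\kappa(n,k)<(n-1)/2$, the constant in Theorem 8(i) must depend on the family, even if $S_\alpha\subset B$.

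**Example 1** Let $n\ge2$ and $\delta<1/2$. Choose unit vectors $a_1,\dots,a_m$ at mutual distances at least $2\sqrt\delta$, with $m\ge c\,\delta^{-(n-1)/2}$. Take $x=0$, $\varepsilon=0$, the uniform multiplier $\alpha$, and$$f_t(y):=1+m\max\{\langle a_t,y\rangle-1,\ 0\}.$$
Since $g_\alpha\ge\langle a_t,\cdot\rangle$ everywhere and $g_\alpha=1$ on $B$, we have $a_t\in S_\alpha\subset B$. If $\lambda_t=0$, then $g_\lambda(a_t/(1-2\delta))=1$, so $\langle p,a_t\rangle\le1-2\delta$ for all $p\in S_\lambda$. Every index must therefore occur in the support of some multiplier of the covering, and
$$N_k(\delta)\ge m/k\ge c\,\delta^{-(n-1)/2}/k.$$
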